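# Beating Support Enumeration for Copositive and Lagrangian Relaxations at Inverse-Polynomial Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxations of Arima, Kim and Kojima reduce a linearly constrained quadratic optimization problem (QOP) in continuous and binary variables to the minimization of a quadratic function in nonnegative variables. With $n$ such variables, the standard worst-case method tries all $2^n$ supports. We show that this is unnecessary at any inverse-polynomial accuracy. For fixed $C\ge1$ and $0<\delta<1$ and all large $n$, a randomized algorithm in the real-number model minimizes any quadratic form with entries in $[-1,1]$ over the standard simplex, within $n^{-C}$, in $2^{\,n-n^{1-\delta}}$ steps. The same bound holds for testing copositivity and complete positivity to this accuracy. It also holds for approximating the Lagrangian, completely positive and copositive relaxations, provided that the data, the penalty parameter and an optimal solution are polynomially bounded. The proof shows that a quadratic function with coefficients in $[-1,1]$ has at most $2^{\,n-n^{1-\delta}}$ local minimizers on the orthant whose multipliers and curvature are at least $n^{-C}$, and that all of them can be listed in that many steps. Exact copositivity testing is not covered.

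**Key words.** Nonconvex quadratic optimization, copositive programming, Lagrangian relaxation, exponential-time algorithm, local minimizers.

**AMS Classification.** 90C20, 90C26, 90C60

## 1 Introduction

We study the worst-case cost of minimizing a quadratic function in nonnegative variables. Burer [7] represented linearly constrained QOPs in continuous and binary variables as completely positive programming (CPP) problems. Arima, Kim and Kojima [2] then moved all equality constraints into one penalty term. They obtained three relaxations with a common value: a QOP over the nonnegative orthant, a CPP problem with one equality, and a copositive programming (CP) problem in one variable. Their purpose was to prepare for algorithms, and they left open how the simplified problems should be solved.

Duality for such formulations has since been studied in detail [8]. On the computational side, copositivity testing is co-NP-complete [16], even with two negative eigenvalues [19], and approximate testing of complete positivity is NP-hard [10].

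Two general methods provide upper bounds. The first examines all principal submatrices [9], or all supports of a minimizer, and takes $2^n$ steps up to a polynomial factor. The second searches the grid with denominator $r$ on the simplex and has error $O(1/r)$ [4]. Already for $r=n$, this grid has more than $2^n$ points. Subdividing the negative eigenspace [20] helps when that space is small, and simplicial partitioning [6] often works well in practice. To our knowledge, no earlier method improves on $2^n$ by more than a polynomial factor for general matrices at every inverse-polynomial accuracy.

Such accuracy is needed in applications. Consecutive stability numbers can differ by only about $n^{-2}$ in the Motzkin–Straus formulation [15]. In the relaxations of [2], a penalty parameter $\lambda$ makes the original objective a term of relative size $1/\lambda$.

A related question is how many strict local minimizers a quadratic function can have. Their supports form an antichain, which gives a bound of order $2^n/\sqrt n$ [21]. There are examples on the simplex with about $1.4933^n$ of them [5].

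We prove that support enumeration can be beaten by the factor $2^{n^{1-\delta}}$, for every fixed $\delta>0$ and every inverse-polynomial accuracy. No assumption on rank, inertia, signs or sparsity is made. The counting bound improves by the same factor for local minimizers whose optimality conditions hold with inverse-polynomial margins.

The algorithm guesses a superset of the support with about $n^{1-\delta}$ extra indices. Each extra index makes a correct guess about $n^\delta$ times more likely. The main work is to identify the extra indices with fewer than $\delta\log_2 n$ guessed bits each. We first describe the Lagrange multipliers coarsely, through their action on a negative subspace. A sequence of semidefinite programs then refines this description at almost no further cost in bits.

Several ingredients are borrowed. The use of short descriptions to speed up search comes from [17], and guessing part of a solution at random is the principle of [11]. We also use diagonal convexification [1], maximum-volume selection [13], Maurey's sampling lemma [18], and random perturbation of the objective in the spirit of [3].

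Section 2 fixes the notation and the model of computation. Section 3 states Theorem 3.1 and derives the algorithmic results from it. Section 4 proves Theorem 3.1, and Section 5 discusses its limits.

## 2 Notation and symbols

$$
\begin{array}{rcl}
\mathbb R^n_+,\ \mathbb S^n&=&\text{the nonnegative orthant, the space of symmetric matrices of order } n,\\
\Delta&=&\{u\in\mathbb R^n_+:\mathbf 1^Tu=1\},\text{ where }\mathbf 1\text{ is the vector of ones},\\
\|\cdot\|,\ \|\cdot\|_F&=&\text{the Euclidean or operator norm, the Frobenius norm},\\
\|u\|_G&=&(u^TGu)^{1/2}\text{ for }G\succeq0,\\
G\bullet X&=&\operatorname{tr}(GX),\\
u_S,\ G_{ST}&=&\text{the subvector and submatrix with the indicated indices},\\
\operatorname{ind}G&=&\text{the number of negative eigenvalues of }G,\\
\ell&=&\log n,\text{ with all logarithms to base }2.
\end{array}
$$

Throughout, $C\ge1$ and $0<\delta<1$ are fixed, and $n$ is sufficiently large in terms of them. Implicit constants may depend on $C$ and $\delta$.

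We use the real-number model. A *step* is an arithmetic operation, a comparison, a square root, or a uniform random draw from $[0,1]$. Logarithms and powers are used only to set scalar parameters.

Two standard procedures take polynomially many steps.

* Symmetric Gaussian elimination diagonalizes a symmetric matrix $G$ by congruence. It gives a subspace of dimension $\operatorname{ind}G$ on which $G$ is negative definite, and one of codimension $\operatorname{ind}G$ on which $G$ is positive semidefinite.
* The ellipsoid method [14] starts from a ball of radius $R$ in $\mathbb R^k$. If this ball and all central cuts contain a fixed ball of radius $r$, there are at most $O(k^2\log(R/r))$ cuts.

## 3 Main results

### 3.1 Local minimizers over the nonnegative orthant

Let $A\in\mathbb S^n$ and $c\in\mathbb R^n$ have entries in $[-1,1]$. Consider

$$
\text{minimize}\quad f(u)=\tfrac12u^TAu-c^Tu\quad\text{subject to}\quad u\in\mathbb R^n_+. \tag{1}
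$$

For $x\in\mathbb R^n_+$, let $S$ be its support, $T$ the complement of $S$, and $s=Ax-c$. We call $x$ *$C$-regular* if

$$
s_S=0,\qquad s_a\ge n^{-C}\ \ (a\in T),\qquad A_{SS}\succeq n^{-C}I .
$$

Such a point is a strict local minimizer. Its positive entries may be arbitrarily small.

**Theorem 3.1.**

*(i) There is a randomized procedure that takes polynomially many steps, returns at most one point, and returns each $C$-regular point of (1) with probability at least $2^{-n+2n^{1-\delta}}$.*

*(ii) QOP (1) has at most $2^{\,n-n^{1-\delta}}$ points that are $C$-regular. With probability at least $1-2^{-n}$, all of them can be listed in $2^{\,n-n^{1-\delta}}$ steps.*

The proof is given in Section 4.

### 3.2 Copositive and completely positive matrices

The next theorem has no regularity assumption. Let $\mathcal X=\operatorname{conv}\{ww^T:w\in\Delta\}$, the set of completely positive matrices whose entries sum to one.

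**Theorem 3.2.** *Let $M\in\mathbb S^n$ have entries in $[-1,1]$. Each of the following tasks can be performed in $2^{\,n-n^{1-\delta}}$ steps, with success probability at least $1-2^{-n}$.*

*(iii) Find $w\in\Delta$ with $w^TMw\le\min_{u\in\Delta}u^TMu+n^{-C}$.*

*(iv) Find $w\ge0$ with $w^TMw<0$, provided that $M+n^{-C}\mathbf 1\mathbf 1^T$ is not copositive.*

*(v) Find $X\in\mathcal X$, with a nonnegative factorization, such that $\|X-M\|_F\le\min_{Y\in\mathcal X}\|Y-M\|_F+n^{-C}$.*

**Proof of (iii).** Let $A=(M+2\cdot\mathbf 1\mathbf 1^T)/3$, whose entries lie in $[1/3,1]$. Put $\varepsilon=n^{-C}/9$, and draw $c$ uniformly from $[1-\varepsilon,1]^n$. Then (1) has a nonzero global minimizer $x$. Since $(Ax)_b=c_b$ on its support, $\mathbf 1^Tx\le3$.

The minimum of $f$ on the ray through $w\in\Delta$ is $-(c^Tw)^2/(2w^TAw)$. Hence $w=x/\mathbf 1^Tx$ satisfies
$$w^TAw\le(1-\varepsilon)^{-2}\min_{u\in\Delta} u^TAu\le\min_{u\in\Delta} u^TAu+3\varepsilon ,$$
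so $w$ solves the task. We show that, with probability at least $1/2$, some global minimizer is $(C+2)$-regular.

Call $S$ *admissible* if $A_{SS}\succ0$ and $A_{SS}^{-1}c_S>0$. A global minimizer of minimal support has admissible support, since otherwise we could move along a null vector of $A_{SS}$ until an entry vanishes. Its value is $-\frac12c_S^TA_{SS}^{-1}c_S$, and these quadratic forms in $c$ are distinct for distinct $S$. Thus, outside finitely many algebraic hypersurfaces, the best admissible set $S$ is unique and locally constant. It defines a global minimizer $x(c)$.

Fix generic values of all entries of $c$ except $c_b$. Comparing the optimality of $x(c)$ and $x(c')$ gives $(c-c')^T(x(c)-x(c'))\ge0$. So $x_b$ is a nondecreasing function of $c_b$ with values in $[0,3]$. Its derivative is $(A_{SS}^{-1})_{bb}$ when $b\in S$. Integrating and summing over $b$, we obtain
$$\mathbb E\operatorname{tr}A_{SS}^{-1}\le3n/\varepsilon .$$
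Therefore $A_{SS}\succeq\sigma I$ fails with probability at most $3n\sigma/\varepsilon$.

When $b\notin S$, the set $S$ is the best admissible set avoiding $b$, which does not depend on $c_b$. Then $s_b$ is a constant minus $c_b$. So the event that $b\notin S$ and $0\le s_b<\sigma$ has probability at most $\sigma/\varepsilon$. Taking $\sigma=\varepsilon/(8n)\ge n^{-C-2}$ proves the claim.

Run the procedure of (i), with $C+2$ in place of $C$, a total of $\lceil4n\,2^{\,n-2n^{1-\delta}}\rceil$ times. Use a new $c$ each time, and keep the best normalized nonnegative output. The failure probability is at most $e^{-2n}$. Both this probability and the number of steps leave room for polynomially many calls. ∎

**Proof of (iv) and (v).** Assertion (iv) is immediate from (iii).

For (v), we use the Frank–Wolfe method [12] with the fixed step $t=n^{-2C}/5$. Given $X\in\mathcal X$, use (iii), with a larger exponent, to find $w\in\Delta$ minimizing $w^T(X-M)w$ within $t$. Replace $X$ by $(1-t)X+tww^T$.

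Let $G$ be the excess of $\|X-M\|_F^2$ over its minimum on $\mathcal X$. The squared diameter of $\mathcal X$ is at most $2$, so convexity shows that the new excess is at most $(1-t)G+4t^2$. After polynomially many iterations, $G\le5t=n^{-2C}$. ∎

### 3.3 The Lagrangian, CPP and CP relaxations

In [2], a linearly constrained QOP in continuous and binary variables is written as

$$
\zeta^*=\min\{q(u):u\in\mathbb R^m_+,\ g(u)=0\},\qquad g(u)=\|A_0u+b_0\|^2+\sum_{i=1}^ru_iu_{i+r}, \tag{2}
$$

where $q$ is quadratic. Its Lagrangian relaxation with parameter $\lambda>0$ is

$$
\zeta(\lambda)=\inf\{q(u)+\lambda g(u):u\in\mathbb R^m_+\}. \tag{3}
$$

Let $n=m+1$, and let $H_q,H_g,H_0\in\mathbb S^n$ represent $q$, $g$ and the constant $1$ as quadratic forms in $(1,u)$. The associated CPP and CP problems are

$$\min\{(H_q+\lambda H_g)\bullet X: X_{11}=1,\ X\text{ completely positive}\},$$
$$\max\{y:H_q+\lambda H_g-yH_0\text{ copositive}\}.$$

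Under the assumptions of [2, Theorem 3.2], for instance when (2) has a nonempty bounded feasible region, both have the value $\zeta(\lambda)$.

**Theorem 3.3.** *Assume that the entries of $H_q$ and $H_g$ are at most $n^C$ in absolute value. Each of the following holds with $2^{\,n-n^{1-\delta}}$ steps and success probability at least $1-2^{-n}$.*

*(vi) If $\lambda\le n^C$ and (3) has an optimal solution with $\mathbf 1^Tu\le n^C$, then $\zeta(\lambda)$ can be computed within $n^{-C}$.*

*(vii) If (2) has an optimal solution with $\mathbf 1^Tu\le n^C$, then one can find $u\ge0$ with $q(u)\le\zeta^*+n^{-C}$ and $g(u)\le n^{-C}$.*

**Proof.** Substitute $u=n^C(w_1,\dots,w_m)$ with $w\in\Delta$. Using $\mathbf 1^Tw=1$, write $q+\lambda g$ as a quadratic form in $w$. Its entries are polynomially bounded whenever $\lambda$ is. After scaling, (iii) with a larger exponent minimizes it within $n^{-C}$. This proves (vi).

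For (vii), let $R=n^{O(1)}$ bound $|q|$ on this simplex, and take $\lambda=(2R+1)n^C$. The computed point satisfies $q(u)+\lambda g(u)\le\zeta^*+n^{-C}$. Both inequalities follow from $g\ge0$ and $|q|\le R$. ∎

## 4 Proof of Theorem 3.1

Fix a $C$-regular point $x$, with $S$, $T$ and $s$ as in Section 3.1. Put $\rho=2n^{C+1}$. Then

$$\|A\|\le n,\qquad\|x\|\le\rho,\qquad 2/\rho\le s_a\le\rho\quad(a\in T).$$

We construct a deterministic polynomial-time *decoder*. It receives $A$, $c$, an index set $J$, and a string of *advice* bits, which it reads in order. We show that, for many sets $J\supset S$, some short advice makes it output $x$. The advice may depend on $x$ in any way, since it will eventually be guessed.

Section 4.2 recovers $x$ from a certain lower bound on the curvature of $f$. Sections 4.3 and 4.4 produce such a bound, and Section 4.5 counts the bits.

### 4.1 Three elementary lemmas

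**Lemma 4.1.** *Suppose that the decoder knows $r>0$, $\Lambda\ge1$, and a matrix $0\preceq X\preceq\Lambda^2I$ with at most $w$ eigenvalues greater than $1$. If $\|e\|\le r$, then $w(\log\Lambda+4)$ advice bits let it compute $\hat e$ with $\|e-\hat e\|_X\le2r$.*

**Proof.** The decoder computes a subspace $\mathcal H$ of codimension $w'\le w$ on which $I-X$ is positive semidefinite, and an orthonormal basis of $\mathcal H^\perp$. Round the $w'$ coordinates of $e$ in this basis toward zero, to multiples of $r/(\Lambda\sqrt{w'})$. This defines $\hat e\in\mathcal H^\perp$. The components of $e-\hat e$ in $\mathcal H$ and in $\mathcal H^\perp$ each have $X$-norm at most $r$.

The absolute values of the resulting integers sum to at most $\Lambda w'$. Divide each by $2^{\lceil\log\Lambda\rceil}$, and write the sign, the remainder in binary, and the quotient in unary. This takes at most $w'(\log\Lambda+4)$ bits. ∎

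**Lemma 4.2** (Maurey [18]). *A point in the convex hull of vectors of Euclidean norm at most $r$ is within $r/\sqrt k$ of an average of $k$ of them, repetitions allowed.*

Indeed, the average of $k$ independent samples with the given mean has expected squared error at most $r^2/k$.

**Lemma 4.3.** *If $G+F^TF\succ0$, then one can compute a matrix $O$ with $\operatorname{ind}G$ orthonormal rows such that $G+F^TO^TOF\succeq0$.*

**Proof.** Let $P=G+F^TF$. By Schur complementation, $I-FP^{-1}F^T$ has as many negative eigenvalues as $P-F^TF=G$. Compute a subspace of codimension $\operatorname{ind}G$ on which it is positive semidefinite. Write the orthogonal projector onto this subspace as $\Pi=I-O^TO$. Then $\|P^{-1/2}F^T\Pi\|\le1$, so $F^T\Pi F\preceq P$. This is the assertion. ∎

### 4.2 Recovering a minimizer from a curvature bound

Let $V_1\subset T$ and $E=S\cup V_1$. For $d\in\mathbb R^E$, write
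$$|d|_s^2=\sum_{a\in V_1}s_a^2d_a^2 .$$

**Proposition 4.4.** *Suppose that the decoder knows $E$, integers $w\ge0$ and $v$ with $\max(|V_1|,\ell^2)\le v\le n$, a matrix $B$ with at most $n$ rows and norm $n^{O(1)}$, and a vector $b$ with $\|Bx_E-b\|\le1$. Assume that*

$$
d^TA_{EE}\,d\ \ge\ -\ell^{-4}\sqrt v\;|d|_s\,\|Bd\|-\rho^{-4}|d|_s^2 \tag{4}
$$

*for all $d$ in some subspace of $\mathbb R^E$ of codimension at most $w$. Then the decoder can compute $x$ from $Kw\ell+O(v)$ advice bits, where $K\ge1$ depends only on $C$.*

The decoder does not know $V_1$, $s$, or the subspace.

**Proof.** Until the last step, we restrict $A$, $f$ and $x$ to the coordinates in $E$. Since $A_{SS}\succ0$, we have $\operatorname{ind}A\le v$. The advice begins with a number $\varphi$ within $\rho^{-11}$ of $f(x)$, which takes $O(\ell)$ bits.

The decoder maintains a matrix $\Gamma$ with at most $v$ rows and norm $n^{O(1)}$, a vector $z$, and a number $\gamma$, such that

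$$
A+\Gamma^T\Gamma\succeq0,\qquad\|\Gamma x-z\|^2\le\gamma. \tag{5}
$$

Lemma 4.3 with $F=\sqrt{2n}\,I$ gives this initially, with $\Gamma=OF$, $z=0$ and $\gamma=\rho^3$. Each round replaces $\gamma$ by $\gamma/4$, and we stop when $\gamma\le\rho^{-10}$. The number of rounds is $O(\ell)$, with a constant depending only on $C$. In a round, put
$$k=\lceil v/\ell^2\rceil,\qquad\alpha=\frac{\gamma}{200\ell^2}.$$

*Step 1: a convex set around $x$.* Let
$$\mathcal K=\{u\in[0,\rho+1]^E:\ f(u)+\|\Gamma u-z\|^2\le\varphi+3\gamma\}.$$
This set is convex by (5). At $x$, the defining inequality has slack at least $\gamma$. Hence $\mathcal K$ contains a cube $x+[0,\tau]^E$ with $\tau\ge n^{-O(1)}$.

For $d=u-x$, (5) gives
$$f(u)-f(x)=s^Tu+\tfrac12d^TAd\ \ge\ s^Tu-\|\Gamma u-z\|^2-\gamma .$$
Consequently,

$$
s^Tu\le5\gamma\quad\text{and}\quad f(u)\le f(x)+4\gamma\qquad(u\in\mathcal K). \tag{6}
$$

*Step 2: a semidefinite system for each $u\in\mathcal K$.* Let $\kappa=\ell^{-8}v/(4\alpha)+\rho^{-4}$. Consider the following conditions on a diagonal matrix $D$ and a symmetric matrix $X$:

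$$
\begin{gathered}
A+D+\alpha B^TB+\Gamma^TX\Gamma\succ0,\\
0\preceq D\preceq(\kappa\rho^2+1)I,\qquad u^TDu\le2\alpha,\\
0\preceq X\preceq2I,\qquad\operatorname{tr}X\le2(w+k).
\end{gathered} \tag{7}
$$

We claim that the decoder can solve (7) without advice.

Call $a\in V_1$ *heavy* if $s_au_a>5\gamma/k$. By (6), at most $k$ indices are heavy. Let $D'$ be diagonal, with entry $\kappa s_a^2$ at each nonheavy $a\in V_1$ and zero elsewhere. Then
$$u^TD'u\le\frac{25\kappa\gamma^2}{k}\le\frac{1250\gamma}{\ell^4}+\frac{25\gamma}{\rho}\le\alpha .$$

By the arithmetic–geometric mean inequality, the right side of (4) is at least $-\alpha\|Bd\|^2-\kappa|d|_s^2$. Thus $A+D'+\alpha B^TB$ is positive semidefinite on the vectors of the given subspace that vanish at all heavy indices. It therefore has at most $w+k$ negative eigenvalues.

Put $\mu=\min\{1/n,\ \alpha/(2n(\rho+1)^2)\}$. Apply Lemma 4.3 with $G=A+D'+\mu I+\alpha B^TB$ and $F=\Gamma$. It gives an orthogonal projector $X'$ of rank at most $w+k$ such that $G+\Gamma^TX'\Gamma\succeq0$. Hence (7) holds whenever
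$$D'+\mu I\prec D\preceq D'+2\mu I,\qquad X'\preceq X\preceq X'+\mu I .$$
The solution set thus contains a ball of radius $n^{-O(1)}$, and the ellipsoid method finds a solution $(D,X)$.

Factor $X=L^TL$, and let $F$ be the matrix with the three block rows $D^{1/2}$, $\sqrt\alpha B$ and $L\Gamma$. Then $A+F^TF\succ0$. Lemma 4.3 gives $O=(O_1\ O_2\ O_3)$ with at most $v$ orthonormal rows such that

$$
\Gamma'=O_1D^{1/2}+\sqrt\alpha\,O_2B+O_3L\Gamma\qquad\text{satisfies}\qquad A+\Gamma'^T\Gamma'\succeq0 . \tag{8}
$$

Let $\nu=\nu(u)\ge0$ be the vector of column norms of $O_1D^{1/2}$. By the Cauchy–Schwarz inequality,

$$
\nu^Tu\le\|O_1\|_F\,(u^TDu)^{1/2}\le\sqrt{2\alpha v}. \tag{9}
$$

*Step 3: choosing $u$.* Call $u\in\mathcal K$ *good* if $\nu(u)^Tx\le\nu(u)^Tu$. The decoder runs the ellipsoid method from a ball containing $[0,\rho+1]^E$. At a center outside $\mathcal K$, it makes a cut that retains $\mathcal K$. At a center $u\in\mathcal K$, it carries out Step 2 and retains the half-space
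$$\{u':\nu(u)^Tu'\ge\nu(u)^Tu\}.$$

If $u$ is not good, then $\nu(u)\ne0$, and this half-space contains $x+[0,\tau]^E$ because $\nu(u)\ge0$. So a good center occurs within polynomially many iterations. The advice gives the number of the first such iteration in $O(\ell)$ bits. We use this center from now on.

*Step 4: restoring (5).* We approximate the three terms of $\Gamma'x$ in (8).

By (9) and goodness, $O_1D^{1/2}x$ lies in the convex hull of $0$ and the nonzero columns of $O_1D^{1/2}$, each rescaled to length $\sqrt{2\alpha v}$. By Lemma 4.2, a list of $k$ indices determines it within $\sqrt{2\alpha v/k}\le\sqrt\gamma/10$. This costs $O(k\ell)$ bits.

The second term is within $\sqrt\alpha\le\sqrt\gamma/10$ of the known vector $\sqrt\alpha\,O_2b$.

For the third term, note that $400X\preceq800I$ has at most $800(w+k)$ eigenvalues greater than $1$. Apply Lemma 4.1 to this matrix and $e=\Gamma x-z$. With $O(w+k)$ bits, where the constant is absolute, the decoder obtains $L\Gamma x$ within $\sqrt\gamma/10$.

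Altogether it obtains $z'$ with $\|\Gamma'x-z'\|^2\le\gamma/4$. Also $\|\Gamma'\|^2\le2\|\Gamma\|^2+n^{O(1)}$, so the norms stay polynomial through $O(\ell)$ rounds. Since $k\ell^2\le2v$, all rounds together use $Kw\ell+O(v)$ bits.

*Step 5: identifying $x$.* Once $\gamma\le\rho^{-10}$, the decoder finds any $u\in\mathcal K$ by the ellipsoid method. Let $d=u-x$. By (6), $\|d_{V_1}\|\le5\gamma\rho$ and $d^TAd\le8\gamma$. Since $\|d\|\le\rho^2$,
$$n^{-C}\|d_S\|^2\le d^TAd+3n\|d_{V_1}\|\|d\|\le\rho^5\gamma .$$
Hence $\|d\|^2\le\rho^7\gamma\le\rho^{-3}$.

Extend $u$ by zeros to $\mathbb R^n$. Every entry of $Au-c$ now differs from that of $s$ by less than $n^{-C}/2$. Thus $T=\{a:(Au-c)_a>n^{-C}/2\}$, and $x_S=A_{SS}^{-1}c_S$. ∎

### 4.3 Choosing the extra indices

With $K$ from Proposition 4.4, fix the following parameters in order:

$$
\eta=\frac{\delta}{96K},\qquad\Lambda=n^{\delta/12},\qquad h=\Big\lceil\frac{12(4C+5)}\delta\Big\rceil,\qquad\eta_1=\eta^{h+1},\qquad\Lambda_1=n^{\delta\eta^h/36}.
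$$

Then $\Lambda^h>\rho^4$. Let $h_1$ be a constant integer with $\Lambda_1^{h_1}\ge\rho^9$, and put $p=\lceil n^{1-\delta}\rceil$.

For $a\in T$, let $\omega_a$ be the power of two with $\omega_a\le s_a<2\omega_a$. Let $\Omega=\operatorname{diag}(\omega_a)$; we use the same letter for its principal submatrices. Define
$$Q=\Omega^{-1}\big(A_{TT}-A_{TS}A_{SS}^{-1}A_{ST}\big)\Omega^{-1}.$$
Then $\|Q\|\le\rho^4$. For $V\subset T$ and $J=S\cup V$, Schur complementation gives

$$
\operatorname{ind}A_{JJ}=\operatorname{ind}Q_{VV},\qquad d^TA_{JJ}\,d\ge(\Omega d_V)^TQ_{VV}(\Omega d_V)\quad(d\in\mathbb R^J). \tag{10}
$$

**Lemma 4.5.** *For every $P\subset T$ with $|P|=p$, one of the following holds.*

*(a) Fewer than $\eta_1p$ eigenvalues of $Q_{PP}$ have modulus at least $\rho^{-4}$.*

*(b) There are $t>0$ and $V\subset P$ with $|V|\ge\eta_1^{h_1}p/2$ such that all but at most $3\eta_1|V|$ eigenvalues of $Q_{VV}$ have modulus in $[t,\Lambda_1^3t]$.*

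**Proof.** Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $Q_{PP}$. Put $t_j=\rho^5\Lambda_1^{-j}$, and let $R_j$ be the number of $\sigma_i\ge t_j$. Then $R_0=0$. If (a) fails, then $R_{h_1}\ge\eta_1p$. Take the least $j\ge0$ with $R_j\ge\eta_1^{h_1+1-j}p$. It satisfies
$$1\le j\le h_1,\qquad R_j\ge\eta_1^{h_1}p,\qquad R_{j-1}\le\eta_1R_j .$$

Expand $\det(I+\sqrt{-1}\,Q_{PP}/t_{j+1})$ into its $2^p$ principal minors. Its modulus is at least $\prod_i\max(1,\sigma_i/t_{j+1})$. Hence some $V\subset P$ satisfies
$$|\det(Q_{VV}/t_{j+1})|\ge2^{-p}\prod_{i=1}^p\max(1,\sigma_i/t_{j+1}).$$
The singular values $\sigma'_i$ of $Q_{VV}$ satisfy $\sigma_i'\le\sigma_i$. Therefore
$$\prod_{i>|V|}\max(1,\sigma_i/t_{j+1})\cdot\prod_{i\le|V|}\max(1,t_{j+1}/\sigma'_i)\le2^p .$$

At most $p/\log\Lambda_1=o(p)$ of these factors are $\Lambda_1$ or more. It follows that $|V|\ge R_j-o(p)\ge R_j/2$, and that at most $o(p)\le\eta_1|V|$ of the $\sigma_i'$ are below $t_{j+2}$. At most $R_{j-1}\le2\eta_1|V|$ of them exceed $t_{j-1}$. Thus (b) holds with $t=t_{j+2}$. ∎

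Assume case (b), and put $v=|V|$ and $J=S\cup V$. From $A_{JJ}$, the decoder computes a matrix $N$ whose columns form an orthonormal basis of a negative definite subspace of dimension $q=\operatorname{ind}A_{JJ}\le v$.

Let $W$ be the $v\times q$ matrix defined by $W\xi=\Omega(N\xi)_V$. If $u=N\xi$ is a unit vector, then
$$0\ge u^TA_{JJ}u\ge n^{-C}(1-\|u_V\|^2)-3n\|u_V\|,$$
so $\|u_V\|\ge1/(2\rho)$. Hence the $q$ singular values of $W$ lie in $[\rho^{-3},\rho]$.

**Lemma 4.6.** *There is a linear map $d\mapsto\xi$ from $\mathbb R^J$ to $\mathbb R^q$ such that*

$$
d^TA_{JJ}\,d\ge2\,\xi^TN^TA_{JJ}\,d\qquad(d\in\mathbb R^J), \tag{11}
$$

*and such that $\|W\xi\|^2\le2\Lambda_1^3\|\Omega d_V\|^2$ on a subspace of codimension at most $3\eta_1v$.*

**Proof.** By (10), $Q_{VV}$ is negative definite on the $q$-dimensional range of $W$. Let $\mathcal P$ be the span of the eigenvectors of $Q_{VV}$ with nonnegative eigenvalues. It has dimension $v-q$, so $\mathbb R^V=\operatorname{range}W\oplus\mathcal P$.

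For $y=\Omega d_V$, define $\xi$ by $y-W\xi\in\mathcal P$. Applying (10) to $d-N\xi$ gives
$$(d-N\xi)^TA_{JJ}(d-N\xi)\ge0 .$$
Since $\xi^TN^TA_{JJ}N\xi\le0$, this implies (11).

Now require $W\xi$ to be orthogonal to the eigenvectors for the exceptional eigenvalues in (b). This imposes at most $3\eta_1v$ linear conditions on $d$. Split $W\xi=y_++y_-$ with $y_+\in\mathcal P$ and $y_-\in\mathcal P^\perp$. Then $y_-$ is the orthogonal projection of $y$ onto $\mathcal P^\perp$, so $\|y_-\|\le\|y\|$. As $Q_{VV}$ is nonpositive at $W\xi$, we have $t\|y_+\|^2\le\Lambda_1^3t\|y_-\|^2$. The bound follows. ∎

### 4.4 Describing the multipliers

We continue in case (b). To pass from (11) to (4), the decoder needs an approximation of $N^TA_{JJ}x_J$ in a norm adapted to $W$. We reveal some rows of $W$ and let them define the norm.

**Proposition 4.7.** *There is a partition $V=V_0\cup V_1$ with $|V_1|\ge\eta^hv/3$ and the following property. From $J$ and at most*

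$$\delta|V_0|\ell+\tfrac38\delta|V_1|\ell+O(p\log\ell)$$

*advice bits, the decoder obtains data satisfying the hypotheses of Proposition 4.4 with $w\le12\eta|V_1|$.*

**Proof.** *Step 1: a threshold.* For $0\le j\le h$, let $n_j$ be $v$ minus the number of singular values of $W$ that are at least $\rho^{-3}\Lambda^j$. Then $n_h=v$. Take the least $j$ with $n_j\ge\eta^{h-j}v$, and put $\beta=\rho^{-3}\Lambda^j$. We have

$$
\begin{gathered}
\text{at most } n_j \text{ singular values of } W \text{ are below }\beta,\\
\text{at most }\eta n_j\text{ of them are below }\beta/\Lambda .
\end{gathered} \tag{12}
$$

The second statement follows from the minimality of $j$ if $j\ge1$. If $j=0$, there are no such singular values.

*Step 2: the revealed rows.* Let $r_a^T$ $(a\in V)$ be the rows of $W$. Choose $V_0\subset V$ to maximize
$$\ell^{-|V_0|}\det\Big(\beta^2I+\sum_{a\in V_0}r_ar_a^T\Big).$$
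Put $V_1=V\setminus V_0$ and
$$G=\sum_{a\in V_0}r_ar_a^T,\qquad M_0=G+\beta^2I,\qquad M_1=G+(\beta/\Lambda)^2I .$$

Adding an index $a$ multiplies the determinant by $1+r_a^TM_0^{-1}r_a$. Removing one multiplies it by $1-r_a^TM_0^{-1}r_a$. Maximality therefore gives

$$
r_a^TM_0^{-1}r_a\le\ell\quad(a\in V),\qquad r_a^TM_0^{-1}r_a\ge1-1/\ell\quad(a\in V_0). \tag{13}
$$

Using $G\preceq W^TW$ and (12), we obtain
$$|V_0|-v/\ell\le\operatorname{tr}(GM_0^{-1})\le\operatorname{tr}\big(W^TW(W^TW+\beta^2I)^{-1}\big)\le(v-n_j)+n_j/2 .$$
Hence $|V_1|\ge n_j/2-v/\ell\ge n_j/3\ge\eta^hv/3$. Moreover,
$$\operatorname{tr}(\beta^2M_0^{-1})=q-\operatorname{tr}(GM_0^{-1})\le|V_1|+v/\ell .$$
Each eigenvalue of $G$ below $\beta^2$ contributes at least $1/2$ to this trace. So there are at most $3|V_1|$ such eigenvalues.

The advice gives the integers $v$, $|V_0|$ and $j$, the set $V_0$, and the numbers $\omega_a$ for $a\in V_0$. The set is given by its rank among the subsets of its size, and
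$$\log\binom n{|V_0|}\le|V_0|\log(n/p)+O(p)\le\delta|V_0|\ell+O(p).$$
Each $\omega_a$ takes $O(\log\ell)$ bits. The decoder now knows $E=J\setminus V_0$, $M_0$ and $M_1$.

*Step 3: the multiplier vector.* Since $s_S=0$,
$$g:=N^T(A_{JJ}x_J-c_J)=\sum_{a\in V}(s_a/\omega_a)\,r_a .$$
Put $\theta=\ell^{-4}\Lambda_1^{-3/2}/4$. We describe $g$ in three stages.

First, $g$ lies in the convex hull of $0$ and the vectors $2vr_a$. By (13) and Lemma 4.2, a list of $\lceil v/\ell\rceil$ of these vectors determines $g$ within $2\ell\sqrt v$ in the $M_0^{-1}$-norm. The vector $r_a$ is specified by $a$ and $\omega_a$, so the list costs $O(v)$ bits.

Second, take coordinates in which the $M_0^{-1}$-norm is Euclidean. Apply Lemma 4.1 to the remaining error, with $X=(12\ell/\theta)^2I$. The error falls to at most $\theta\sqrt v/3$, at a cost of
$$\tfrac32v\log\Lambda_1+O(v\log\ell)\le\tfrac18\delta|V_1|\ell+O(v\log\ell)$$
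bits.

Third, in the same coordinates, let $X$ represent the form $\frac12M_1^{-1}$. An eigenvalue $\chi$ of $G$ gives the eigenvalue
$$\frac{\chi+\beta^2}{2(\chi+\beta^2/\Lambda^2)}$$
of $X$. This is at most $\Lambda^2$, and it exceeds $1$ only if $\chi<\beta^2$. By Lemma 4.1, a further $3|V_1|(\log\Lambda+4)=\frac14\delta|V_1|\ell+O(v)$ bits give $\hat g$ with
$$\|g-\hat g\|_{M_1^{-1}}\le\theta\sqrt v .$$

*Step 4: the curvature bound.* Factor $M_1=LL^T$, and set
$$B=\frac{L^{-1}N^TA_{JE}}{\theta\sqrt v},\qquad b=\frac{L^{-1}(N^Tc_J+\hat g)}{\theta\sqrt v}.$$
Then $\|B\|\le n^{O(1)}$ and $\|Bx_E-b\|\le1$.

Extend $d\in\mathbb R^E$ by zeros to $J$, so that $\|\Omega d_V\|\le|d|_s$. Impose the linear conditions of Lemma 4.6. Also require $\xi$ to be orthogonal to the right singular vectors of $W$ with singular values below $\beta/\Lambda$. By (12), the total number of conditions is at most
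$$3\eta_1v+\eta n_j\le12\eta|V_1|.$$

For such $d$,
$$\xi^TM_1\xi\le2\|W\xi\|^2\le4\Lambda_1^3|d|_s^2 .$$
Now (11) gives
$$d^TA_{EE}\,d\ge-2\|\xi\|_{M_1}\,\theta\sqrt v\,\|Bd\|\ge-\ell^{-4}\sqrt v\,|d|_s\|Bd\|,$$
which implies (4). ∎

### 4.5 Proof of assertions (i) and (ii)

Suppose first that $|T|\ge n/3$. Let $P\subset T$ have $p$ elements. One advice bit tells the decoder which case of Lemma 4.5 holds.

In case (a), take $V=V_1=P$, $V_0=\emptyset$, $B=0$ and $b=0$. By (10), inequality (4) holds with $w\le\eta_1p$. In case (b), use Proposition 4.7. In both cases, Proposition 4.4 then needs at most $\frac18\delta|V_1|\ell+O(p)$ further bits.

Thus the decoder recovers $x$ from $J=S\cup V$ and at most

$$
\delta|V|\ell-\tfrac12\delta|V_1|\ell+O(p\log\ell)\ \le\ \delta|V|\ell-10p \tag{14}
$$

advice bits. The inequality holds for large $n$ because $|V_1|$ is at least a constant multiple of $p$.

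Let $\mathcal V$ be the family of distinct sets $V$ obtained as $P$ varies. Every $p$-subset of $T$ contains a member of $\mathcal V$. A given $V$ lies in at most the fraction $(p/|T|)^{|V|}\le(6n^{-\delta})^{|V|}$ of these subsets. Hence
$$\sum_{V\in\mathcal V}n^{-\delta|V|}\ge6^{-p}.$$

Choose $J$ uniformly among all subsets of $\{1,\dots,n\}$, and supply independent random advice bits. Stop without output if the decoder meets an undefined operation or exceeds its polynomial time bound. By (14), it outputs $x$ with probability at least
$$\sum_{V\in\mathcal V}2^{-n}\,2^{10p}\,n^{-\delta|V|}\ \ge\ 2^{-n+7p}.$$

If $|T|<n/3$, we guess $T$ directly. Include each index independently with probability $1/4$, and solve $A_{SS}x_S=c_S$. The success probability is at least $(1/4)^{n/3}(3/4)^{2n/3}\ge2^{-0.95n}$. Using each of the two procedures with probability $1/2$ proves (i).

A run has at most one output, so (i) bounds the number of $C$-regular points by $2^{\,n-2n^{1-\delta}}$. Perform $\lceil2n\,2^{\,n-2n^{1-\delta}}\rceil$ independent runs, and keep the outputs that are $C$-regular. Each such point is missed with probability at most $e^{-2n}$. A union bound proves (ii). ∎

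## 5 Concluding remarks

For polynomially bounded data and solutions, we have shown that the three relaxations of [2] can be evaluated to any inverse-polynomial accuracy with a superpolynomial saving over support enumeration. The same holds for the copositivity and complete positivity tests on which they rest. The result is asymptotic. The constants in Section 4.3 grow very rapidly, and we do not propose the algorithm as a numerical method.

The polynomial bounds enter in two places. They keep the numbers $h$ and $h_1$ of spectral scales constant, and they limit Proposition 4.4 to $O(\log n)$ rounds. The minimum over the simplex of an integer quadratic form can be negative and exponentially close to zero, so our theorems do not speed up exact copositivity testing. Nor do they bound the number of local minimizers with arbitrarily small multipliers or curvature.

We have not determined whether these restrictions can be removed, or whether $2^{\,n-n^{1-\delta}}$ can be replaced by $(2-\varepsilon)^n$ for a constant $\varepsilon>0$.
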